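\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\rdd}{\mathbb{R}^{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cond}{\stackrel{\mathrm{d}}{\rightarrow}}
\newcommand{\conp}{\stackrel{\mathrm{p}}{\rightarrow}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tT}{\widetilde{T}}
\DeclareMathOperator{\HD}{HD}
\DeclareMathOperator{\SD}{SD}
\DeclareMathOperator{\IRW}{IRW}
\DeclareMathOperator{\PD}{PD}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{mech}{Mechanism}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\title{Optimal rates for differentially private depth-based medians}
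\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ramsay and Chenouri showed that the exponential mechanism gives consistent estimates of depth-based medians. We determine the cost of privacy for two of these medians, the simplicial median and the integrated rank-weighted median, in every fixed dimension $d\geq2$. Over a class of distributions that need not be symmetric or have a mean, the privacy term in the minimax error has exact order $(n\epsilon)^{-(d-1)/d}$. It is attained under pure differential privacy and cannot be improved under approximate differential privacy. For $d\geq3$, a purely private estimator can have the limiting distribution of the sample median, locally uniformly, if and only if $\epsilon_n n^{(d-2)/(2d-2)}\to\infty$. In contrast, the exponential mechanism based on the depth has error of exact order $(n\epsilon)^{-1/2}$, and it inflates the limiting variance even when $\epsilon$ is fixed. Our estimator uses no prior and no tuning parameter. It is also consistent for the halfspace and projection medians whenever $n\epsilon_n\to\infty$. For the simplicial median, a second mechanism attains the optimal rate in time polynomial in $n$.
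\end{abstract}
\begin{center}\small\textbf{\textit{Keywords---}} Differential Privacy, Depth function, Multivariate Median, Minimax rate\end{center}

\section{Introduction}
Published statistics can reveal a good deal about the people whose records produced them. Differential privacy limits this leakage by requiring that no single record have much effect on the distribution of the output \citep{DMNS}. Robust statistics pursues a similar aim, and so robust estimators are natural candidates for private release \citep{DL,CH}. For multivariate location, the standard robust estimators are the maximizers of depth functions.

\citet{RC} began the general study of private depth-based medians. Their main result (their Theorem 4) covers the halfspace, simplicial and integrated rank-weighted (IRW) depths. It states that a draw from the exponential mechanism is consistent for certain polynomially decaying privacy budgets, if the depth is H\"older continuous at a unique maximizer. \citet{RJC} strengthened this to a finite-sample bound with explicit dependence on the dimension. To our knowledge, theirs is the best available guarantee for the simplicial and IRW medians.

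That bound is close to sharp when the population depth has a conical peak, as halfspace depth does under a Gaussian law. Simplicial depth, however, has a quadratic peak even under a Gaussian law, and IRW depth can have one under arbitrarily slight skewness. At a quadratic peak, and for fixed $d$, Theorem 1 of \citet{RJC} gives an error of order
\begin{equation}\label{eq:old}
\Big(\frac{\log n}{n}\Big)^{1/4}+\Big(\frac{\log (n\epsilon)}{n\epsilon}\Big)^{1/2}.
\end{equation}
This leaves open both the optimal rate and the question of when privacy is asymptotically free. We settle these questions for the simplicial and IRW medians. Our results are the following.
\begin{itemize}
\item We give a purely private estimator that is consistent for all four medians studied by \citet{RC} whenever $n\epsilon_n\to\infty$. No H\"older condition or prior is needed (Theorem \ref{thm:cons}).
\item Our main result is that the minimax rate for the simplicial and IRW medians is
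$$n^{-1/2}+(n\epsilon)^{-(d-1)/d},$$
with an extra factor $\sqrt{\log n}$ in the first term when $d=2$. The same estimator attains it (Theorem \ref{thm:rate}).
\item For $d\geq3$, we show that privacy is asymptotically free exactly when $\epsilon_n\gg n^{-(d-2)/(2d-2)}$ (Theorem \ref{thm:free}).
\item For $d\geq 3$, we show that the exponent $1/2$ in \eqref{eq:old} is a property of the mechanism of \citet{RC}, so that no sharper analysis could improve it (Theorem \ref{thm:exp}).
\item For the simplicial median, we attain the optimal rate by linear programming (Theorem \ref{thm:lp}).
\end{itemize}

Several of our tools are borrowed. The first estimator applies the sensitivity preprocessing of \citet{CD} to the sample median. Like the black-box methods of \citet{LRSS} and \citet{AAS}, it is accurate only if the statistic is stable under deletions. Our task is to find the sharp degree of this stability and to prove a matching lower bound. The vertex degrees that we use for this purpose are the local H\'ajek projections of \citet{CLPS}. The non-private expansions follow the $U$-process method of \citet{ACG}, and we do not count them among our contributions.

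The variance inflation of the exponential mechanism was discovered by \citet{Awan} for smooth convex losses; see \citet{CCA} for the situation under Gaussian differential privacy. \citet{Smith} showed that a broad class of asymptotically normal estimators can be privatized at no first-order cost, without identifying a sharp threshold for the budget. Private halfspace and projection medians, for which we prove only consistency, are studied further by \citet{BGSUZ} and \citet{RS}.

\section{Differential Privacy}
Throughout, $d\geq2$ is fixed, $0<\epsilon\leq1$, and $X_1,\ldots,X_n$ are independent draws from a distribution $F$ on $\rdd$. We write $\norm{\cdot}$ for the Euclidean norm, $B(x,r)$ for a closed ball, $\nu$ for the uniform distribution on the sphere $S^{d-1}$, and $Fg=\int g\,dF$. For $S\subset[n]=\{1,\ldots,n\}$, let $F_S$ be the empirical measure of $(X_i)_{i\in S}$, and let $j_S=n-|S|$ be the number of deleted observations. We abbreviate $F_{[n]}$ to $F_n$.

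\begin{definition}
A randomized estimator $T$ is $(\epsilon,\delta)$-differentially private if
$$\Pr(T(\mathbb{X})\in A)\leq e^{\epsilon}\Pr(T(\mathbb{Y})\in A)+\delta$$
for all measurable $A$ and all $\mathbb{X},\mathbb{Y}\in(\rdd)^n$ that differ in one observation. If $\delta=0$, it is $\epsilon$-differentially private.
\end{definition}

The global sensitivity of a statistic is the most that it can change when one observation is replaced. We use two standard facts. First, let $W$ be a vector of independent standard Laplace variables. If a statistic has global sensitivity at most $\gamma$ in the $1$-norm, then adding $\gamma W/\epsilon$ to it gives an $\epsilon$-differentially private estimator \citep{DMNS}. Second, if every value $\phi(x)$ of a cost function has global sensitivity at most $\gamma$, then a draw with density proportional to $\exp(-\epsilon\phi(x)/2\gamma)$, relative to a fixed prior, is $\epsilon$-differentially private. This is the exponential mechanism of \citet{MT}.

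\section{Data Depth}
We consider the depth functions of \citet{Tukey}, \citet{Liu}, \citet{RDL} and \citet{Zuo}.
\begin{definition}
Let $X,Y_0,\ldots,Y_d$ be independent with law $F$, let $F_u$ be the law of $X^\top u$, and let $\Delta(\cdot)$ denote the convex hull. The halfspace, simplicial, IRW and projection depths are
\begin{align*}
\HD(x;F)&=\inf_{u\in S^{d-1}}\Pr(X^\top u\leq x^\top u),\qquad \SD(x;F)=\Pr(x\in\Delta(Y_0,\ldots,Y_d)),\\
\IRW(x;F)&=\int\min\{\Pr(X^\top u\leq x^\top u),\Pr(X^\top u\geq x^\top u)\}\,d\nu(u),\\
\PD(x;F)&=\frac1{1+O(x;F)},\qquad O(x;F)=\sup_{u\in S^{d-1}}\frac{|x^\top u-\mathrm{Med}(F_u)|}{\mathrm{IQR}(F_u)}.
\end{align*}
\end{definition}
As usual, $\SD(x;F_S)$ means the proportion of $(d+1)$-subsets of $S$ whose simplex contains $x$. If $\D(\cdot;F)$ has a unique maximizer, we call it the median and write $\theta=\theta(F)$. A sample median $\hth_n$ is any measurable maximizer of $\D(\cdot;F_n)$.

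Except in Theorem \ref{thm:cons}, $\D$ is either $\SD$ or $\IRW$, and $F$ has a density $f$. The global sensitivity of the sample depth is then at most $C_\D/n$, with $C_{\SD}=d+1$ and $C_{\IRW}=1$. Put $m(x,u)=\E\sgn((x-X)^\top u)$, so that $\IRW(x;F)=\frac12-\frac12\int|m(x,u)|\,d\nu(u)$.

\begin{definition}
For $L\geq1$, let $\cP_L$ be the class of distributions such that
\begin{enumerate}
\item $f(y)\leq L(1+\norm{y}^2)^{-(d+1)/2}$ for all $y$;
\item $\norm{\theta}\leq L$ and $\D(\theta;F)-\D(x;F)\geq \min\{\norm{x-\theta}^2,1\}/L$ for all $x$;
\item if $\D=\IRW$, then $\nu\{u\colon|m(\theta,u)|\leq t\}\leq Lt$ for all $t>0$.
\end{enumerate}
\end{definition}
The first condition bounds $f$ by a multiple of the multivariate Cauchy density. It requires neither a finite mean nor continuity of $f$. The third says that few hyperplanes through $\theta$ nearly bisect $F$. In particular it excludes symmetric laws, a case that \citet{RJC} treat in detail.

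Our lower bounds and limit theorems are local, and they are centred at smooth distributions. For a twice continuously differentiable function $f$, let
$$\norm{f}_*=\int|f|+\int(1+\norm{y})\big(\norm{\nabla f(y)}+\norm{\nabla^2f(y)}\big)\,dy.$$
The first-order effect of an observation at $y$ on the depth of a point $x$ near $\theta$ is described by
$$g_x(y)=\begin{cases}(d+1)\Pr(x\in\Delta(y,Y_1,\ldots,Y_d)),&\D=\SD,\\[2pt]
-\frac12\int\sgn(m(\theta,u))\sgn((x-y)^\top u)\,d\nu(u),&\D=\IRW.\end{cases}$$
In both cases, $g_\theta(\theta+z)$ depends only on the direction of $z\neq 0$.

\begin{definition}
We call $F$ regular if
\begin{enumerate}
\item $f$ is bounded by a multiple of the Cauchy density, is twice continuously differentiable, and has $\norm{f}_*<\infty$;
\item the median $\theta$ is unique and $f(\theta)>0$;
\item if $\D=\IRW$, then $0$ is a regular value of $m(\theta,\cdot)$ on $S^{d-1}$;
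\item $H=-\nabla^2\D(\theta;F)$, which exists under conditions 1--3, is positive definite.
\end{enumerate}
We call $F$ nondegenerate if $g_\theta$ is not constant Lebesgue almost everywhere. Let $\cN_\eta(F)$ be the set of distributions $F'$ whose densities satisfy $f'\leq2f$ and $\norm{f'-f}_*\leq\eta$. A local sequence at $F$ is a sequence $F^{(n)}\in\cN_{\eta_n}(F)$ with $\eta_n\to0$.
\end{definition}

The next lemma shows that such distributions exist arbitrarily close to the standard Gaussian law, whose density we denote by $\varphi$.

\begin{lem}\label{lem:ex}
If $F$ is regular, then $\cN_\eta(F)\subset\cP_L$ for some $\eta>0$ and some $L$. For both depths and all sufficiently small $\alpha>0$, the density $f_\alpha(y)=\varphi(y)(1+\alpha\sin y_1)$ is regular and nondegenerate.
\end{lem}

\section{Private Multivariate Medians}
The estimator of \citet{RC} is a draw $T_{\exp}$ from the density proportional to
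\begin{equation}\label{eq:exp}
\exp(\beta_n\D(x;F_n))\pi(x),\qquad \beta_n=n\epsilon/(2C_\D),
\end{equation}
where $\pi$ is a prior density. Its noise is calibrated to the sensitivity of the depth values. The position of a quadratic peak depends instead on differences of depth between nearby points, and on a typical sample most observations have little effect on these differences. To exploit this, set
$$\lambda=(n\epsilon)^{1/d},\qquad\tau=\lambda/n.$$
Let $\hth_S$ maximize $\D(\cdot;F_S)$ over $B(0,\sqrt\lambda)$, with ties broken by a measurable rule that uses only $(X_i)_{i\in S}$. Put $\hth_S=0$ if the depth or its maximizer is undefined; in particular, $\hth_\emptyset=0$. The recursion below is due to \citet{CD}.

\begin{mech}\label{mech:one}
Let $\bar\theta_\emptyset=0$. For nonempty $S\subset[n]$, let $\bar\theta_S$ be the point nearest to $\hth_S$ in the box
$$\bigcap_{i\in S}\{z\colon\norm{z-\bar\theta_{S\setminus\{i\}}}_\infty\leq\tau\}.$$
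Release $\tT=\bar\theta_{[n]}+2d\tau W/\epsilon$.
\end{mech}

\begin{lem}\label{lem:pre}
Mechanism \ref{mech:one} is well defined and $\epsilon$-differentially private. For every dataset and every $z\in\rdd$,
$$\norm{\bar\theta_{[n]}-z}_\infty\leq\max_{S\subset[n]}\big(\norm{\hth_S-z}-\tau j_S\big).$$
\end{lem}

\begin{theorem}\label{thm:cons}
Let $\D$ be $\HD$, $\SD$ or $\IRW$ and let $F$ be arbitrary, or let $\D=\PD$ and let $F$ have a positive density. If the median $\theta$ is unique and $n\epsilon_n\to\infty$, then $\tT\conp\theta$.
\end{theorem}

The condition on $\epsilon_n$ is necessary, because the output probabilities under any two distributions differ by a factor of at most $e^{n\epsilon_n}$. For projection depth, Theorem \ref{thm:cons} gives pure privacy, whereas Theorem 6 of \citet{RC} gives approximate privacy.

We now state the main result. For $n\geq3$, define
$$r_n=\frac{\ell_n}{\sqrt n}+\frac1{(n\epsilon)^{(d-1)/d}},\qquad \ell_n=\begin{cases}\sqrt{\log n},&d=2,\\1,&d\geq3.\end{cases}$$

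\begin{theorem}\label{thm:rate}
Let $\D$ be $\SD$ or $\IRW$.
\begin{enumerate}
\item There is $C=C(d,L)$ such that, if $n\epsilon\geq C$ and $0<s\leq1$, then
$$\sup_{F\in\cP_L}{\Pr}_F\big(\norm{\tT-\theta(F)}>s\big)\leq Cr_n/s.$$
\item Let $F$ be regular and nondegenerate, and let $\eta>0$ be sufficiently small. There is $c=c(F,\eta)>0$ such that, if $n\epsilon\geq1$ and $\delta\leq\epsilon$, then every $(\epsilon,\delta)$-differentially private estimator $T$ satisfies
$$\sup_{F'\in\cN_\eta(F)}{\Pr}_{F'}\big(\norm{T-\theta(F')}\geq cr_n\big)\geq1/4.$$
\end{enumerate}
By Lemma \ref{lem:ex}, $r_n$ is therefore the minimax rate in probability over $\cP_L$ for every sufficiently large $L$.
\end{theorem}

\begin{remark}
The exponent has a simple informal explanation. An observation at a small distance $t$ from $\theta$ changes the slope of the depth by about $1/(nt)$. A private estimator must hide the joint effect of $1/\epsilon$ observations. The nearest $1/\epsilon$ observations lie at distance about $(n\epsilon)^{-1/d}$, so their joint effect is about $(n\epsilon)^{-(d-1)/d}$. The same exponent appears in private estimation of a mean with $d$ finite moments \citep{BD}, but here the influential observations are the central ones.
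\end{remark}

Next, we ask when privacy leaves the limiting distribution unchanged.

\begin{theorem}\label{thm:free}
Let $d\geq3$ and let $F$ be regular. There is a matrix $V$ such that $\sqrt n(\hth_n-\theta(F^{(n)}))\cond N(0,V)$ along every local sequence at $F$. Consider the condition
\begin{equation}\label{eq:thr}
\epsilon_n\,n^{(d-2)/(2d-2)}\to\infty.
\end{equation}
\begin{enumerate}
\item If \eqref{eq:thr} holds, then $\sqrt n(\tT-\hth_n)\conp0$ along every local sequence.
\item If \eqref{eq:thr} fails and $F$ is nondegenerate, then no sequence of $\epsilon_n$-differentially private estimators $T_n$ satisfies $\sqrt n(T_n-\theta(F^{(n)}))\cond N(0,V)$ along every local sequence.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:exp}
Let $d\geq3$, let $F$ be regular, and let $n\epsilon_n\to\infty$. Suppose that the prior $\pi$ in \eqref{eq:exp} is bounded, and is continuous and positive at $\theta$.
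\begin{enumerate}
\item If $\epsilon_n\to\epsilon>0$, then $\sqrt n(T_{\exp}-\theta)\cond N(0,V+2C_\D\epsilon^{-1}H^{-1})$.
\item If $\epsilon_n\to0$, then $\sqrt{n\epsilon_n}(T_{\exp}-\theta)\cond N(0,2C_\D H^{-1})$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $d=3$ and $\epsilon_n=n^{-1/5}$. Then $T_{\exp}$ has error of exact order $n^{-2/5}$, while $\tT$ has error $O_p(n^{-1/2})$ and the same limiting distribution as the sample median.
\end{remark}

Mechanism \ref{mech:one} visits all $2^n$ subsamples. For simplicial depth we can avoid this by capping the effect of each observation on each difference of depths. The cap is the linear program that \citet{KNRS} used for subgraph counts. The resulting cost is a finite-difference version of the gradient norm used by \citet{RA}, and we smooth it in the spirit of \citet{AD}.

\begin{mech}\label{mech:two}
Let $\mathcal G=n^{-1}\mathbb Z^d\cap B(0,\sqrt\lambda)$ and $\rho(x,y)=\max\{\norm{x-y},r_n\}$. For $x,y\in\mathcal G$, let $A$ range over the $(d+1)$-subsets of $[n]$ whose simplex contains $y$ but not $x$, and put
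$$N(x,y)=\max\Big\{\sum_Aw_A\colon\ 0\leq w_A\leq\tbinom n{d+1}^{-1},\ \ \sum_{A\ni i}w_A\leq\tau\rho(x,y)\text{ for all }i\Big\}.$$
Define
$$\phi_0(x)=\max_{y\in\mathcal G}\frac{N(x,y)-N(y,x)}{\rho(x,y)},\qquad\phi(x)=\min_{y\in\mathcal G}\{\phi_0(y)+\norm{x-y}\}.$$
Release $\tT_{\mathrm{LP}}=x\in\mathcal G$ with probability proportional to $\exp(-\epsilon\phi(x)/4\tau)$.
\end{mech}
For fixed $d$, this requires polynomially many linear programs, each of size polynomial in $n$.

\begin{theorem}\label{thm:lp}
Let $\D=\SD$. Mechanism \ref{mech:two} is $\epsilon$-differentially private. For every $\gamma>0$ there is $C=C(d,L,\gamma)$ such that, if $n\epsilon\geq C$, then $\sup_{F\in\cP_L}\Pr_F(\norm{\tT_{\mathrm{LP}}-\theta(F)}>Cr_n)\leq\gamma$.
\end{theorem}

\section{Concluding Remarks}
We have found the minimax rate for privately estimating the simplicial and IRW medians and, for $d\geq3$, the exact range of budgets in which privacy is free. Both are governed by the observations nearest to the median.

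Some questions remain. Unlike \citet{RJC}, we have not tracked the dependence of the constants on $d$. We have not given a polynomial-time optimal mechanism for the IRW median. Finally, our lower bound perturbs the density by a narrow bump of fixed height, so a uniform H\"older bound on the density may allow a smaller privacy term.

\begin{thebibliography}{99}\small
\bibitem[Afzali et~al.(2026)]{AAS} Afzali, M., Ashtiani, H., and Smith, A. (2026). Private evaluation of high-dimensional functions. arXiv:2610.24477.
\bibitem[Arcones et~al.(1994)]{ACG} Arcones, M.~A., Chen, Z., and Gin\'e, E. (1994). Estimators related to $U$-processes with applications to multivariate medians: asymptotic normality. \emph{Ann. Statist.}, 22:1460--1477.
\bibitem[Asi and Duchi(2020)]{AD} Asi, H. and Duchi, J.~C. (2020). Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. \emph{NeurIPS}.
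\bibitem[Awan et~al.(2019)]{Awan} Awan, J., Kenney, A., Reimherr, M., and Slavkovi\'c, A. (2019). Benefits and pitfalls of the exponential mechanism with applications to Hilbert spaces and functional PCA. \emph{ICML}.
\bibitem[Barber and Duchi(2014)]{BD} Barber, R.~F. and Duchi, J.~C. (2014). Privacy and statistical risk: formalisms and minimax bounds. arXiv:1412.4451.
\bibitem[Brown et~al.(2021)]{BGSUZ} Brown, G., Gaboardi, M., Smith, A., Ullman, J., and Zakynthinou, L. (2021). Covariance-aware private mean estimation without private covariance estimation. \emph{NeurIPS}.
\bibitem[Chaudhuri and Hsu(2012)]{CH} Chaudhuri, K. and Hsu, D. (2012). Convergence rates for differentially private statistical estimation. \emph{ICML}.
\bibitem[Chaudhuri et~al.(2024)]{CLPS} Chaudhuri, K., Loh, P.-L., Pandey, S., and Sarkar, P. (2024). On differentially private U statistics. \emph{NeurIPS}.
\bibitem[Chen and Kato(2020)]{CK} Chen, X. and Kato, K. (2020). Jackknife multiplier bootstrap: finite sample approximations to the $U$-process supremum with applications. \emph{Probab. Theory Related Fields}, 176:1097--1163.
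\bibitem[Chen et~al.(2026)]{CCA} Chen, Y.-W., Cho, Y.~H., and Awan, J. (2026). Private confidence regions for M-estimation via exponential mechanism asymptotics. arXiv:2611.38389.
\bibitem[Cummings and Durfee(2020)]{CD} Cummings, R. and Durfee, D. (2020). Individual sensitivity preprocessing for data privacy. \emph{SODA}.
\bibitem[de~la Pe\~na and Gin\'e(1999)]{dG} de~la Pe\~na, V.~H. and Gin\'e, E. (1999). \emph{Decoupling: From Dependence to Independence}. Springer.
\bibitem[D\"umbgen(1992)]{Dum} D\"umbgen, L. (1992). Limit theorems for the simplicial depth. \emph{Statist. Probab. Lett.}, 14:119--128.
\bibitem[Dwork and Lei(2009)]{DL} Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. \emph{STOC}.
\bibitem[Dwork et~al.(2006)]{DMNS} Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. \emph{TCC}.
\bibitem[Karwa and Vadhan(2018)]{KV} Karwa, V. and Vadhan, S. (2018). Finite sample differentially private confidence intervals. \emph{ITCS}.
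\bibitem[Kasiviswanathan et~al.(2013)]{KNRS} Kasiviswanathan, S.~P., Nissim, K., Raskhodnikova, S., and Smith, A. (2013). Analyzing graphs with node differential privacy. \emph{TCC}.
\bibitem[Linder et~al.(2025)]{LRSS} Linder, E., Raskhodnikova, S., Smith, A., and Steinke, T. (2025). Privately evaluating untrusted black-box functions. arXiv:2503.19268.
\bibitem[Liu(1990)]{Liu} Liu, R.~Y. (1990). On a notion of data depth based on random simplices. \emph{Ann. Statist.}, 18:405--414.
\bibitem[McSherry and Talwar(2007)]{MT} McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. \emph{FOCS}.
\bibitem[Ramsay and Chenouri(2021)]{RC} Ramsay, K. and Chenouri, S. (2021). Differentially private depth functions and their associated medians. arXiv:2101.02800.
\bibitem[Ramsay et~al.(2019)]{RDL} Ramsay, K., Durocher, S., and Leblanc, A. (2019). Integrated rank-weighted depth. \emph{J. Multivariate Anal.}, 173:51--69.
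\bibitem[Ramsay et~al.(2022)]{RJC} Ramsay, K., Jagannath, A., and Chenouri, S. (2022). Differentially private multivariate medians. arXiv:2210.06459.
\bibitem[Ramsay and Spicker(2023)]{RS} Ramsay, K. and Spicker, D. (2023). Differentially private projection-depth-based medians. arXiv:2312.07792.
\bibitem[Reimherr and Awan(2019)]{RA} Reimherr, M. and Awan, J. (2019). KNG: the K-norm gradient mechanism. \emph{NeurIPS}.
\bibitem[Smith(2011)]{Smith} Smith, A. (2011). Privacy-preserving statistical estimation with optimal convergence rates. \emph{STOC}.
\bibitem[Tukey(1975)]{Tukey} Tukey, J.~W. (1975). Mathematics and the picturing of data. \emph{Proc. International Congress of Mathematicians}, 2:523--531.
\bibitem[van~der Vaart and Wellner(1996)]{VW} van~der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem[Wagner and Welzl(2001)]{WW} Wagner, U. and Welzl, E. (2001). A continuous analogue of the upper bound theorem. \emph{Discrete Comput. Geom.}, 26:205--219.
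\bibitem[Zuo(2003)]{Zuo} Zuo, Y. (2003). Projection-based depth functions and associated medians. \emph{Ann. Statist.}, 31:1460--1490.
\end{thebibliography}

\section{Proofs}
The positive constants $c$ and $C$ may change from line to line. In statements about $\cP_L$ they depend only on $d$ and $L$. In statements about a regular $F$ they may depend on $F$ and $\eta$. Let $\chi_x(y_0,\ldots,y_d)$ be the indicator of $x\in\Delta(y_0,\ldots,y_d)$.

\begin{lem}\label{lem:smooth}
Let $F$ be regular. The first two derivatives of $\D(x;F')$ in $x$ exist and are jointly continuous in $(x,f')$ near $(\theta,f)$, for the norm $\norm{\cdot}_*$. For small $\eta$ there is $L$ with $\cN_\eta(F)\subset\cP_L$. Moreover, for $F'\in\cN_\eta(F)$ and $\mu=f'-f$,
\begin{equation}\label{eq:shift}
c\norm{\nabla\D(\theta;F')}\leq\norm{\theta(F')-\theta}\leq C\norm{\nabla\D(\theta;F')},\qquad
\Big\|\nabla\D(\theta;F')-\int g_\theta\nabla\mu\Big\|\leq C\int|\mu|.
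\end{equation}
\end{lem}
\begin{proof}
We have $\SD(x;F)=\int\chi_0(z_0,\ldots,z_d)\prod_if(x+z_i)\,dz$. Derivatives in $x$ can be placed on the densities, which proves the first claim for $\SD$.

For $\IRW$, write $m(x,u)=-\int\sgn(z_1)f(x+O_uz)\,dz$, where $O_u$ is a rotation that takes $e_1$ to $u$ and is locally smooth in $u$. This shows that $m$ and $\nabla_xm$ are $C^1$ in $(x,u)$, and that they depend continuously on $f$ in the local $C^1$ norm. If $a\in C^1(S^{d-1})$ has $0$ as a regular value, let $\omega_a$ be the $(d-2)$-dimensional Hausdorff measure on $\{a=0\}$, divided by $\norm{\nabla a}$ and by the area of the sphere. For $x$ near $\theta$, the implicit function theorem represents $\{m(x,\cdot)=0\}$ locally as a graph that is $C^1$ in $x$ and continuous in $f$. Leibniz's rule then gives
\begin{equation}\label{eq:hess}
\nabla\IRW=-\frac12\int\sgn(m)\nabla_xm\,d\nu,\qquad
\nabla^2\IRW=-\frac12\int\sgn(m)\nabla^2_xm\,d\nu-\int\nabla_xm\,\nabla_xm^\top d\omega_{m(x,\cdot)},
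\end{equation}
and both expressions are jointly continuous. So far, we have not used that $H$ is positive definite.

For small $\eta$, the eigenvalues of $-\nabla^2\D(\cdot;F')$ lie in $[c,C]$ on a fixed ball around $\theta$. Outside this ball, $\D(\cdot;F)$ is bounded away from its maximum, since it is continuous and vanishes at infinity. Also, $\sup_x|\D(x;F')-\D(x;F)|\leq C\int|\mu|$. Hence, for small $\eta$, $F'$ has a unique median inside the ball, the growth condition of $\cP_L$ holds uniformly, and the first part of \eqref{eq:shift} follows. In particular, $\theta(F')\to\theta$ as $\eta\to0$. For $\IRW$, the third condition of $\cP_L$ holds uniformly on a $C^1$ neighbourhood of $m(\theta,\cdot)$, because $0$ is a regular value. Thus $\cN_\eta(F)\subset\cP_L$.

Finally, the formulas above give $\nabla\D(\theta;F')=\int g'\nabla f'$, where $g'$ is defined like $g_\theta$, at the same point $\theta$, with $F'$ in place of $F$. We have $\sup|g'-g_\theta|\leq C\int|\mu|$. For $\SD$ this is immediate. For $\IRW$ it holds because the sign of $m(\theta,u)$ can change only where $|m(\theta,u)|\leq\int|\mu|$. Since $\int g_\theta\nabla f=\nabla\D(\theta;F)=0$, the second part of \eqref{eq:shift} follows.
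\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ex}]
The first claim is part of Lemma \ref{lem:smooth}. Let $F_\alpha$ have density $f_\alpha$, and let $G,G_0,\ldots,G_d$ be independent standard Gaussian vectors. For an odd function $q$, put $\mathcal Hq(u)=\E[q(G)\sgn(G^\top u)]$. If $q(z)=v^\top z$, then $\mathcal Hq(u)=\sqrt{2/\pi}\,v^\top u$. If $q(z)=\sin z_1$, then conditioning on $G^\top u$ gives
$$\mathcal Hq(u)=\sqrt{2/\pi}\,J(u_1),\qquad J(s)=\int_0^se^{(t^2-1)/2}\,dt.$$
Here we used $\int_0^\infty\sin(sw)e^{-w^2/2}dw=e^{-s^2/2}\int_0^se^{t^2/2}dt$. The function $J$ is odd, and it is strictly convex on $[0,1]$.

\emph{Simplicial depth.} The origin lies in $\Delta(G_0,\ldots,G_d)$ when all coefficients of the linear dependence among these vectors have the same sign. The coefficients of $G_0$ and $G_1$ agree in sign when the span of $G_2,\ldots,G_d$ separates $G_0$ from $G_1$. In that case, exactly one of the $2^{d-1}$ sign changes of $G_2,\ldots,G_d$ makes all the coefficients agree. Therefore
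$\E[\chi_0\mid G_0,G_1]=2^{-d}(1-\int\sgn(G_0^\top u)\sgn(G_1^\top u)\,d\nu)$, and for odd $q$,
\begin{equation}\label{eq:hemi}
\E[\chi_0(G_0,\ldots,G_d)\,q(G_0)q(G_1)]=-2^{-d}\int(\mathcal Hq)^2\,d\nu.
\end{equation}
By symmetry, the Hessian of $\SD(\cdot;F_0)$ at $0$ is a multiple of the identity. Since $\chi_0$ is independent of the norms $\norm{G_i}$, its trace is
$$\E\Big[\chi_0\Big(\Big\|\sum_iG_i\Big\|^2-d(d+1)\Big)\Big]=d(d+1)\E[\chi_0\,G_0^\top G_1],$$
which is negative by \eqref{eq:hemi}. \citet{WW} proved that $\SD(x;F)\leq2^{-d}$ for absolutely continuous $F$, with equality exactly when every hyperplane through $x$ bisects $F$. So $0$ is the unique median of $F_0$, and $F_0$ is regular.

By Lemma \ref{lem:smooth}, $F_\alpha$ is regular for small $\alpha$. By the implicit function theorem, its median $\theta_\alpha$ has a derivative $v$ at $\alpha=0$. The derivative of $f_\alpha(\theta_\alpha+z)$ at $\alpha=0$ is $\varphi(z)q(z)$, where $q(z)=\sin z_1-v^\top z$. Put
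$$\Gamma(\alpha)=\int\chi_0(z_0,\ldots,z_d)\,q(z_0)\varphi(z_0)\prod_{i=1}^df_\alpha(\theta_\alpha+z_i)\,dz.$$
If $F_\alpha$ is degenerate, then $\Gamma(\alpha)=0$. By symmetry $\Gamma(0)=0$, and \eqref{eq:hemi} gives $\Gamma'(0)=-d2^{-d}\int(\mathcal Hq)^2d\nu$. This is negative, because $J$ is not linear. Hence $F_\alpha$ is nondegenerate for small $\alpha>0$.

\emph{IRW depth.} Let $m_\alpha$ be the function $m$ under $F_\alpha$. We have $|m_\alpha-m_0|\leq\alpha$ and $\int|m_0(x,u)|\,d\nu\geq c\min\{\norm x,1\}$, so every maximizer of the depth lies in $B(0,C\alpha)$. As $\alpha\to0$,
$$\alpha^{-1}m_\alpha(\alpha t,u)\to\sqrt{2/\pi}\,\big(t^\top u-J(u_1)\big)$$
locally in $C^1$, and the same is true of the gradients in $t$. The function $\Upsilon(t)=\int|t^\top u-J(u_1)|\,d\nu$ is convex and coercive, and by symmetry it has a minimizer $t_*e_1$. Stationarity gives $\int|u_1|\sgn(t_*-J(u_1)/u_1)\,d\nu=0$, which forces $J'(0)<t_*<J(1)$. So $t_*s-J(s)$ has exactly three zeros in $[-1,1]$, namely $0$ and $\pm s_*$ with $0<s_*<1$, and all three are simple.

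It follows that $0$ is a regular value of $a(u)=t_*u_1-J(u_1)$, and that $\{a=0\}$ spans $\rdd$. As in \eqref{eq:hess}, $\nabla^2\Upsilon(t_*e_1)=2\int uu^\top d\omega_a$, which is positive definite. Thus the minimizer is unique. The same formula shows that $\alpha^{-1}(1-2\IRW(\alpha t;F_\alpha))\to\sqrt{2/\pi}\,\Upsilon(t)$ in $C^2$ near $t_*e_1$, and the convergence is also uniform on compact sets. Hence $F_\alpha$ is regular for small $\alpha>0$.

Lastly, every regular $F$ is nondegenerate for this depth. Indeed, $g_\theta(\theta+z)$ is odd in $z$, while $Fg_\theta=-\frac12\int|m(\theta,u)|\,d\nu\neq0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pre}]
We argue by induction on $|S|$. For distinct $i,k\in S$, both $\bar\theta_{S\setminus\{i\}}$ and $\bar\theta_{S\setminus\{k\}}$ are within $\tau$ of $\bar\theta_{S\setminus\{i,k\}}$ in each coordinate. The intervals that define each side of the box therefore intersect pairwise, and so the box is nonempty. Replacing $X_i$ leaves $\bar\theta_{[n]\setminus\{i\}}$ unchanged. Hence $\bar\theta_{[n]}$ has global sensitivity at most $2d\tau$ in the $1$-norm, which gives privacy.

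Let $M$ be the maximum in the statement. We claim that $\bar\theta_S-z\leq M+\tau j_S$ in each coordinate. This holds for $S=\emptyset$. The inductive step follows from the coordinatewise bound $\bar\theta_S\leq\max\{\hth_S,\max_{i\in S}\bar\theta_{S\setminus\{i\}}-\tau\}$. The lower bound is symmetric. Now take $S=[n]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
We first show that
\begin{equation}\label{eq:unif}
\max_{S\colon j_S\leq2n/\sqrt\lambda}\ \sup_x|\D(x;F_S)-\D(x;F)|\conp0.
\end{equation}
For the first three depths, $|\D(x;F_S)-\D(x;F_n)|\leq(d+1)j_S/n$, and $\D(\cdot;F_n)$ is uniformly consistent under every $F$. For $\SD$ the latter is due to \citet{Dum}. For $\HD$ and $\IRW$ it follows from the Glivenko--Cantelli theorem for halfspaces. For $\PD$, the quantiles $F_u^{-1}(p)$ are continuous in $(u,p)$ and strictly increasing in $p$. The projected medians and interquartile ranges of $F_S$ therefore converge uniformly in $u$ and $S$. This gives $|O(x;F_S)-O(x;F)|\leq o_p(1)(1+O(x;F))$ uniformly, and \eqref{eq:unif} follows.

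Each population depth is upper semicontinuous and vanishes at infinity, so its unique maximum is well separated. By \eqref{eq:unif}, $\hth_S\conp\theta$ uniformly over $j_S\leq2n/\sqrt\lambda$. Once $\sqrt\lambda\geq\norm\theta$, every other $S$ satisfies $\norm{\hth_S-\theta}\leq2\sqrt\lambda\leq\tau j_S$. Lemma \ref{lem:pre} now gives $\bar\theta_{[n]}\conp\theta$, and the noise has scale $2d\tau/\epsilon=2d\lambda^{1-d}\to0$.
\end{proof}

The next lemma bounds the effect of one observation on a difference of depths. Define
$$p_{x,r}(y)=\min\Big\{1,\ r+\frac r{\norm{y-x}}\Big\},\qquad\kappa_{x,r}=\sup_{x'\in B(x,r)}|\chi_{x'}-\chi_x|.$$
Let $\sigma(r)=r$ if $d\geq3$, and $\sigma(r)=r\sqrt{\log(e/r)}$ if $d=2$.

\begin{lem}\label{lem:geo}
Let $F\in\cP_L$, $\norm x\leq L+1$, $0<r\leq1$ and $b>0$. For every $y$,
$$\E\kappa_{x,r}(y,Y_1,\ldots,Y_d)\leq Cp_{x,r}(y),\qquad\sup_{x'\in B(x,r)}|g_{x'}(y)-g_x(y)|\leq Cp_{x,r}(y).$$
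Moreover, $Fp_{x,r}\leq Cr$, $Fp_{x,r}^2\leq C\sigma(r)^2$ and $F(p_{x,r}-br)_+\leq Crb^{1-d}$.
\end{lem}
\begin{proof}
Let $w$ be uniform on the unit sphere of a subspace of dimension between $2$ and $d+1$, and let $P$ be the projection onto that subspace. Then, for every vector $v$,
\begin{equation}\label{eq:band}
\Pr(|w^\top v|\leq r)\leq Cr/\norm{Pv}.
\end{equation}

At the cost of a constant factor, we may take the $Y_i$ to be standard multivariate Cauchy. The lines spanned by $(Y_i,1)$ are then uniformly distributed in $\mathbb R^{d+1}$. If $\kappa_{x,r}=1$, then the hyperplane of some facet meets $B(x,r)$. Writing that hyperplane as $\{z\colon w^\top(z,1)=0\}$ with $\norm w=1$, we get $|w^\top(x,1)|\leq r$.

For the facet opposite $y$, the vector $w$ is uniform on $S^d$ up to sign, and \eqref{eq:band} bounds the probability by $Cr$. For each of the $d$ facets through $y$, it is uniform up to sign on the unit sphere of $(y,1)^\perp$. In this case
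$$\norm{P(x,1)}=\frac{\norm{(x,1)\wedge(y,1)}}{\norm{(y,1)}}\geq\frac{\norm{y-x}}{1+\norm x+\norm{y-x}}.$$
This proves the first inequality, and hence the second for $\SD$. For $\IRW$, the left side of the second inequality is at most $\nu\{u\colon|(x-y)^\top u|\leq r\}$, and \eqref{eq:band} applies again. Since $f$ is bounded, $\Pr(1+1/\norm{X-x}>t)\leq Ct^{-d}$ for all $t>0$. Integrating this tail bound gives the last three inequalities.
\end{proof}

We use two maximal inequalities. First, if a class of functions has an envelope with $L^2(F)$ norm at most $s_0$, and bracketing numbers $N_{[\,]}(s)$ in $L^2(F)$, then
\begin{equation}\label{eq:brack}
\sqrt n\,\E\sup_g|(F_n-F)g|\leq C\int_0^{s_0}\sqrt{1+\log N_{[\,]}(s)}\,ds
\end{equation}
\citep[Theorem 2.14.2]{VW}. Second, consider $U$-statistics indexed by a measurable VC-subgraph class of symmetric kernels with envelope $\kappa$. The $k$th term of their Hoeffding decomposition has expected supremum norm at most
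\begin{equation}\label{eq:ustat}
Cn^{-k/2}(\E\kappa^2)^{1/2},
\end{equation}
where $C$ depends only on the order and the VC index (\citealp[Chapter 5]{dG}; see also \citealp[Section 5]{CK}). The kernels $\chi_x$ and $\chi_x-\chi_\theta$ form semialgebraic families, so they meet these requirements. We also use the standard bound $\E\xi^2\leq C/n$ for halfspaces \citep[Theorem 2.14.1]{VW}, where
$$\xi=\sup_{x,u}|M_{[n]}(x,u)-m(x,u)|,\qquad M_S(x,u)=\frac1n\sum_{i\in S}\sgn((x-X_i)^\top u).$$

Let $v_S=\binom{|S|}{d+1}/\binom n{d+1}$ for $\SD$, and $v_S=|S|/n$ for $\IRW$. Define
$$I(x)=\D(x;F)-\D(\theta;F),\qquad I_S(x)=v_S\big(\D(x;F_S)-\D(\theta;F_S)\big),\qquad I_n=I_{[n]},$$
with $I_S=0$ if $v_S=0$. Counting the deleted terms, and using the bounds just quoted, we obtain
\begin{equation}\label{eq:crude}
\sup_x|I_S(x)-I_n(x)|\leq Cj_S/n,\qquad\E\sup_x|I_n(x)-I(x)|\leq C/\sqrt n.
\end{equation}
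Both bounds improve near $\theta$. Put $U(r)=\sup_{x\in B(\theta,r)}|I_n(x)-I(x)|$.

\begin{lem}\label{lem:del}
Let $F\in\cP_L$, $n\geq d+1$, $0<r\leq1$ and $b\geq1$.
\begin{enumerate}
\item $\E U(r)\leq C(\sigma(r)/\sqrt n+1/n)$.
\item There is a random variable $Q(r,b)\geq0$ with $\E Q(r,b)\leq C(rb^{1-d}+1/(nb))$ such that, almost surely, every $S$ with $j_S\leq nr$ satisfies
$$\sup_{x\in B(\theta,r)}|I_S(x)-I_n(x)|\leq Cbr\,j_S/n+Q(r,b).$$
\end{enumerate}
\end{lem}
\begin{proof}
Write $R_n(x)=\D(x;F_n)-\D(x;F)-(F_n-F)g_x$, $p=p_{\theta,r}$ and $\kappa=\kappa_{\theta,r}$. All suprema are over $x\in B(\theta,r)$. By Lemma \ref{lem:geo}, the class $\{g_x-g_\theta\}$ has envelope $Cp$. For $0<t\leq1$, a $tr$-net of the ball gives at most $(3/t)^d$ brackets, each of size at most $C\sigma(tr)\leq C\sqrt t\,\sigma(r)$. By \eqref{eq:brack},
$$\E\sup_x|(F_n-F)(g_x-g_\theta)|\leq C\sigma(r)/\sqrt n.$$

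\emph{Simplicial depth.} Here $R_n$ is the sum of the Hoeffding terms of order at least two. Since $\E\kappa^2=\E\kappa\leq Cr$, \eqref{eq:ustat} gives
\begin{equation}\label{eq:rem}
\E\sup_x|R_n(x)-R_n(\theta)|\leq C\sqrt r/n,
\end{equation}
and part 1 follows.

For part 2, let $K_i$ be the average of $\kappa$ over the $\binom{n-1}d$ sample simplices with vertex $X_i$. The difference $I_n-I_S$ involves only simplices with a deleted vertex. Hence
$$\sup_x|I_S(x)-I_n(x)|\leq\frac{d+1}n\sum_{i\notin S}K_i\leq2(d+1)br\frac{j_S}n+Q(r,b),\qquad Q(r,b)=\frac{d+1}n\sum_{i=1}^n(K_i-2br)_+.$$
Given $X_i$, the variable $K_i$ is a $U$-statistic of order $d$ whose kernel is an indicator. Its conditional mean $\bar K_i$ is at most $Cp(X_i)$, and its conditional variance is at most $d\bar K_i/(n-1)$. Using $(z-s)_+\leq z^2/(4s)$ and Lemma \ref{lem:geo}, we find that
$$\E(K_i-2br)_+\leq\E(\bar K_i-br)_++\frac{\E(K_i-\bar K_i)^2}{4br}\leq Crb^{1-d}+\frac C{nb}.$$

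\emph{IRW depth.} For $\nu$-almost every $u$, the equality $(x-X_i)^\top u=0$ holds only if $X_i=x$. Therefore
\begin{equation}\label{eq:irw}
v_S\IRW(x;F_S)=\frac{v_S}2-\frac12\int|M_S(x,u)|\,d\nu+\frac{\#\{i\in S\colon X_i=x\}}{2n}.
\end{equation}
Almost surely, the last term never exceeds $1/(2n)$. Let $a=m(\theta,\cdot)$, and let $q_1$ and $q_2$ be functions on the sphere with $|q_1|\leq s_1$ and $|q_2|\leq s_2$. Then
\begin{equation}\label{eq:abs}
\Big|\int\big(|a+q_1+q_2|-|a+q_1|-q_2\sgn a\big)\,d\nu\Big|\leq2Ls_2(s_1+s_2),
\end{equation}
because the integrand is bounded by $2s_2$ and vanishes where $|a|>s_1+s_2$.

The projections of $F$ have uniformly bounded densities, so $|m(x,\cdot)-a|\leq Cr$. Taking $q_1=m(x,\cdot)-a$ and $q_2=(M_{[n]}-m)(x,\cdot)$ in \eqref{eq:abs} gives $\sup_x|R_n(x)|\leq C\xi(r+\xi)+1/n$. Part 1 follows.

Next, take $q_1=M_{[n]}(x,\cdot)-a$ and $q_2=(M_S-M_{[n]})(x,\cdot)$, and subtract the resulting expansion at $\theta$ from the one at $x$. For $j_S\leq nr$, Lemma \ref{lem:geo} gives
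$$\sup_x|I_S(x)-I_n(x)|\leq\frac Cn\sum_{i\notin S}p(X_i)+C\frac{j_S}n(r+\xi).$$
The sum absorbs the last term of \eqref{eq:irw}, since $p=1$ on $B(\theta,r)$. Also, $\xi j_S/n\leq b(j_S/n)^2+\xi^2/b\leq brj_S/n+\xi^2/b$. So part 2 holds with $Q(r,b)=Cn^{-1}\sum_i(p(X_i)-br)_++C\xi^2/b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}, part 1]
Put $\Lambda=\max_S(\norm{\hth_S-\theta}-\tau j_S/2)$. The noise in $\tT$ has scale $2d\lambda^{1-d}\leq2dr_n$. By Lemma \ref{lem:pre}, it is therefore enough to show that, for $\lambda\geq C$ and $r_n\leq s\leq1$,
\begin{equation}\label{eq:key}
\Pr(\Lambda>s)\leq Cr_n/s.
\end{equation}
We may assume that $\sqrt\lambda\geq L$, so that $I_S(\hth_S)\geq0$ for every $S$. If $\Lambda>s$, then some $S$ has $t=\norm{\hth_S-\theta}>s$ and $j_S/n<2t/\lambda$.

Suppose that $t>1$. Since $t\leq2\sqrt\lambda$, we have $j_S/n<4/\sqrt\lambda$. By \eqref{eq:crude},
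$$0\leq I_S(\hth_S)\leq-1/L+C/\sqrt\lambda+\sup_x|I_n(x)-I(x)|.$$
For large $\lambda$, this event has probability at most $C/\sqrt n$.

Suppose instead that $t\leq1$. Choose $r=2^{-k}\in(s,1]$ with $r/2<t\leq r$, so that $j_S/n<2r/\lambda\leq r$. By Lemma \ref{lem:del},
$$0\leq I_S(\hth_S)\leq-\frac{r^2}{4L}+\frac{Cbr^2}\lambda+U(r)+Q(r,b).$$
Take $b=c\lambda$, with $c$ small enough that $Cb/\lambda\leq1/(8L)$. Then $U(r)+Q(r,b)\geq r^2/(8L)$, an event that does not involve $S$. Since $r\geq n^{-1/2}$, Lemma \ref{lem:del} gives $\E[U(r)+Q(r,b)]\leq Crr_n$. By Markov's inequality, the event has probability at most $Cr_n/r$. Summing over dyadic $r>s$ proves \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}, part 2]
We begin with a version of an inequality of \citet{KV}. If $F$ and $F'$ are at total variation distance $t$, then
\begin{equation}\label{eq:kv}
{\Pr}_{F'}(T\in A)\leq e^{2n\epsilon t}\big({\Pr}_F(T\in A)+nt\delta\big).
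\end{equation}
To see this, change the law of one observation at a time. If $q(y)$ is the probability that $T\in A$ given that this observation equals $y$, then privacy gives $\sup q-\inf q\leq2\epsilon\inf q+\delta$. Hence $F'q\leq(1+2\epsilon t)Fq+t\delta$, and iterating gives \eqref{eq:kv}.

Next, there is a smooth function $\zeta$, compactly supported in $\{1/2<\norm z<1\}$, such that
$$\int\zeta=0,\qquad v=\int g_\theta(\theta+z)\nabla\zeta(z)\,dz\neq0.$$
Otherwise, the distributional gradient of $g_\theta(\theta+\cdot)$ would be constant on this connected annulus, and the function would be affine there almost everywhere. As it depends only on the direction of $z$, it would be constant almost everywhere, contrary to nondegeneracy.

Consider finite sums $\mu(y)=\sum_l\alpha_l\zeta((y-\theta)/h_l)$ with $\alpha_l\geq0$, $\sum_l\alpha_l\leq\alpha_0$ and $h_l\leq h_0$. By scaling,
$$\int g_\theta\nabla\mu=v\sum_l\alpha_lh_l^{d-1},\qquad\int|\mu|\leq C\sum_l\alpha_lh_l^d,\qquad\norm\mu_*\leq C\sum_l\alpha_lh_l^{d-2}.$$
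Fix $\alpha_0$ and $h_0$ small enough. Since $f$ is bounded below near $\theta$, the function $f+\mu$ is then the density of some $F'\in\cN_\eta(F)$. By \eqref{eq:shift},
\begin{equation}\label{eq:bump}
c\sum_l\alpha_lh_l^{d-1}\leq\norm{\theta(F')-\theta}\leq C\sum_l\alpha_lh_l^{d-1}.
\end{equation}
Let $A$ be the open ball with centre $\theta(F')$ and radius $\norm{\theta(F')-\theta}/2$. If $\Pr_{F'}(T\in A)\leq3/4$ or $\Pr_F(T\in A)\geq1/4$, then under one of the two distributions the error of $T$ is at least this radius with probability at least $1/4$. We verify this alternative for three choices of $\mu$, where $c_1>0$ is a small constant.

For the privacy term, use one bump with $\alpha_1=\alpha_0$ and $h_1=c_1(n\epsilon)^{-1/d}$. Then $nt\delta\leq n\epsilon t\leq Cc_1^d$, so \eqref{eq:kv} gives the alternative. By \eqref{eq:bump}, the medians are at least $c(n\epsilon)^{-(d-1)/d}$ apart.

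For the sampling term, it suffices to have $\int\mu^2/f\leq Cc_1^2/n$, since the two product measures are then within $1/2$ in total variation. If $d\geq3$, use one bump with $h_1=h_0$ and $\alpha_1=c_1/\sqrt n$. The medians are then at least $c/\sqrt n$ apart. If $d=2$, use $k=\lceil\frac14\log_2n\rceil$ bumps with $h_l=2^{-l}h_0$ and $\alpha_l=c_1/(h_l\sqrt{nk})$. Their supports are disjoint, $\sum_l\alpha_l\leq\alpha_0$ for small $c_1$, and $\int\mu^2/f\leq C\sum_l\alpha_l^2h_l^2=Cc_1^2/n$. By \eqref{eq:bump}, the medians are at least $c\sqrt{k/n}$ apart. The larger of the privacy and sampling bounds is at least $cr_n$.
\end{proof}

In the next lemma, and in the proof of Theorem \ref{thm:free}, the data are drawn from $F^{(n)}$ and $\theta_n=\theta(F^{(n)})$. The quantities $I$, $I_S$, $R_n$, $U$ and $\Lambda$ are defined relative to $F^{(n)}$. By Lemma \ref{lem:smooth}, the preceding bounds apply uniformly for large $n$.

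\begin{lem}\label{lem:lan}
Let $d\geq3$ and let $F$ be regular. There is a matrix $\Sigma$, depending only on $F$, such that along every local sequence there are random vectors $Z_n\cond N(0,\Sigma)$ with
\begin{equation}\label{eq:lan}
nI_n(\theta_n+t/\sqrt n)=t^\top Z_n-\tfrac12t^\top Ht+o_p(1)
\end{equation}
uniformly for $t$ in compact sets. Moreover,
\begin{equation}\label{eq:glob}
\sup_x\big\{I_n(x)+\min(\norm{x-\theta_n}^2,1)/(2L)\big\}=O_p(1/n).
\end{equation}
Consequently, $\sqrt n(\hth_n-\theta_n)=H^{-1}Z_n+o_p(1)$.
\end{lem}
\begin{proof}
Translate each distribution so that its median is $0$. The translated densities still converge in $\norm\cdot_*$, and they remain bounded by a fixed multiple of the Cauchy density. Write $g^{(n)}$ and $m^{(n)}$ for $g$ and $m$ under $F^{(n)}$. Let $x=t/\sqrt n$ with $\norm t\leq K$. By Lemma \ref{lem:smooth}, $nI(x)\to-\frac12t^\top Ht$ uniformly. It remains to expand
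$$I_n(x)-I(x)=(F_n-F^{(n)})(g^{(n)}_x-g^{(n)}_0)+R_n(x)-R_n(0).$$

\emph{The linear term.} We claim that $\dot g(y)=\nabla_xg_x(y)|_{x=0}$ exists for almost every $y$, and that
$$e_{n,t}=\sqrt n(g^{(n)}_x-g^{(n)}_0)-t^\top\dot g$$
satisfies $\sup_t|e_{n,t}|\to0$ in probability under the Cauchy law. For $\SD$ and $y\neq0$, the affine map $A_xz=z+x(1-z^\top y/\norm y^2)$ fixes $y$ and sends $0$ to $x$. Thus
$$g^{(n)}_x(y)=(d+1)\int\chi_0(y,z_1,\ldots,z_d)\prod_{i=1}^d\big(f^{(n)}(A_xz_i)\,|\det A_x|\big)\,dz.$$
Differentiating under the integral shows that $x\mapsto g^{(n)}_x(y)$ converges to $x\mapsto g_x(y)$ in $C^1$ near $0$, which proves the claim. For $\IRW$, $g_x(y)$ is a function of $x-y$ that is locally Lipschitz away from $0$, by \eqref{eq:band}. It is therefore differentiable almost everywhere. Put $a=m(0,\cdot)$ and $a_n=m^{(n)}(0,\cdot)$, so that $a_n\to a$ in $C^1$. Replacing $g$ by $g^{(n)}$ changes $\sqrt n(g_x-g_0)(y)$ by at most
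$$\sqrt n\int_{\{u\colon|y^\top u|\leq K/\sqrt n\}}|\sgn a_n-\sgn a|\,d\nu.$$
Under the Cauchy law, this has mean at most $CK\int|\sgn a_n-\sgn a|\,d\nu\to0$. The claim follows.

By Lemma \ref{lem:geo}, $\sup_t|e_{n,t}(y)|\leq CK(1+1/\norm y)$, which is square integrable because $d\geq3$. So the envelope of $\{e_{n,t}\}$ tends to $0$ in $L^2(F^{(n)})$. The same lemma bounds the bracketing numbers by $1+(CK/s)^d$. By \eqref{eq:brack}, $\sup_t\sqrt n|(F_n-F^{(n)})e_{n,t}|\conp0$.

\emph{The remainder.} For $\SD$, \eqref{eq:rem} gives $n(R_n(x)-R_n(0))=o_p(1)$ uniformly, and we put $\psi=\dot g$. For $\IRW$, define
$$\Psi_n(q)=n\int\big(|a_n+q/\sqrt n|-|a_n|-q\sgn(a_n)/\sqrt n\big)\,d\nu.$$
If $q_n\to q$ uniformly and $q$ is continuous, then $\Psi_n(q_n)\to\int q^2d\omega_a$. To verify this, use $s=\sqrt n\,a_n$ as one coordinate in charts covering $\{a=0\}$. Then apply dominated convergence and the identity $\int_{\mathbb R}(|s+q|-|s|-q\sgn s)\,ds=q^2$.

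Let $\mathbb G_n=\sqrt n(M_{[n]}-m^{(n)})(0,\cdot)$ and $q_t=t^\top\nabla_xm(0,\cdot)$. Halfspaces form a uniformly Donsker class \citep[Section 2.8]{VW}, and the densities are uniformly dominated. Hence $\mathbb G_n$ converges weakly to a process with continuous paths, and $\sqrt n(M_{[n]}-m^{(n)})(x,\cdot)=\mathbb G_n+o_p(1)$ uniformly. Also, $\sqrt n(m^{(n)}(x,\cdot)-a_n)\to q_t$ uniformly. With probability tending to one, $B(0,K/\sqrt n)$ contains no observation, and then \eqref{eq:irw} gives
$$nR_n(x)=-\tfrac12\Psi_n\big(\sqrt n(M_{[n]}(x,\cdot)-a_n)\big)+\tfrac12\Psi_n\big(\sqrt n(m^{(n)}(x,\cdot)-a_n)\big).$$
By the extended continuous mapping theorem, uniformly in $t$,
$$n(R_n(x)-R_n(0))=-\frac12\int\big((q_t+\mathbb G_n)^2-q_t^2-\mathbb G_n^2\big)\,d\omega_a+o_p(1)=-\int q_t\mathbb G_n\,d\omega_a+o_p(1).$$
In this case we put $\psi(y)=\dot g(y)+\int\sgn(y^\top u)\nabla_xm(0,u)\,d\omega_a(u)$.

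For both depths, \eqref{eq:lan} now holds with $Z_n=\sqrt n(F_n-F^{(n)})\psi$. Since $\norm{\psi(y)}\leq C(1+1/\norm y)$, Lindeberg's theorem applies, with $\Sigma=\mathrm{Cov}_F(\psi)$.

By Lemma \ref{lem:del} and Markov's inequality, with probability at least $1-C/K$ we have $U(r)\leq r^2/(8L)$ for all dyadic $r\in[K/\sqrt n,1]$. Together with $U(K/\sqrt n)=O_p(1/n)$ and \eqref{eq:crude}, this proves \eqref{eq:glob}. It follows that $\sqrt n(\hth_n-\theta_n)=O_p(1)$, and maximizing \eqref{eq:lan} gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Lemma \ref{lem:lan} gives the limit of the sample median, with $V=H^{-1}\Sigma H^{-1}$. Put $z_n=\theta_n+H^{-1}Z_n/\sqrt n$.

Condition \eqref{eq:thr} is equivalent to $\sqrt n\lambda^{1-d}\to0$. Under it, the Laplace noise is $o_p(n^{-1/2})$ and $r_n=O(n^{-1/2})$. By \eqref{eq:key}, the event that $\Lambda$ and $\norm{z_n-\theta_n}$ are both at most $K/(4\sqrt n)$ has probability arbitrarily close to one for large $K$ and $n$. We work on this event.

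If $\tau j_S>K/\sqrt n$, then $\norm{\hth_S-z_n}\leq K/(2\sqrt n)+\tau j_S/2\leq\tau j_S$. For every other $S$, we have $\hth_S\in B(\theta_n,r)$ and $j_S/n\leq r/\lambda$, where $r=K/\sqrt n$. Choose $b_n$ with $b_n/\lambda\to0$ and $\sqrt n\,b_n^{1-d}\to0$. By Lemma \ref{lem:del}, simultaneously for all such $S$,
$$n\sup_{x\in B(\theta_n,r)}|I_S(x)-I_n(x)|\leq CK^2b_n/\lambda+nQ(r,b_n)=o_p(1).$$
Combining this with \eqref{eq:lan}, we obtain, again simultaneously,
$$0\leq n\big(I_S(\hth_S)-I_S(z_n)\big)=-\frac n2(\hth_S-z_n)^\top H(\hth_S-z_n)+o_p(1).$$
Lemma \ref{lem:pre} with $z=z_n$ now gives $\sqrt n(\tT-z_n)\conp0$. This proves part 1.

For part 2, pass to a subsequence on which $\epsilon_nn^{(d-2)/(2d-2)}$ is bounded. Let $F^{(n)}$ have density $f(y)+\alpha_0\zeta((y-\theta)/h_n)$, where $h_n=n^{-1/(2d-2)}$ and $\alpha_0$, $\zeta$ are as in the proof of Theorem \ref{thm:rate}. This is a local sequence, since $h_n^{d-2}\to0$. By \eqref{eq:bump}, $\sqrt n(\theta_n-\theta)\to w\neq0$ along a further subsequence. Also, $n\epsilon_nh_n^d$ is bounded, so \eqref{eq:kv} with $\delta=0$ gives $\Pr_{F^{(n)}}(T_n\in A)\leq C\Pr_F(T_n\in A)$ for all $A$.

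Suppose that $T_n$ has the stated limit. Then $\sqrt n(T_n-\theta)$ converges to $Z\sim N(0,V)$ under $F$, and to $Z+w$ under $F^{(n)}$. By the portmanteau theorem,
$$\Pr(w^\top Z+\norm w^2>s)\leq C\Pr(w^\top Z\geq s)\qquad\text{for all }s.$$
If $w^\top Vw>0$, this fails as $s\to\infty$. If $w^\top Vw=0$, it fails at $s=\norm w^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Given the data, $\sqrt{\beta_n}(T_{\exp}-\theta)$ has density proportional to
$$\exp\big(\beta_nI_n(\theta+t/\sqrt{\beta_n})\big)\,\pi(\theta+t/\sqrt{\beta_n}).$$
Since $\beta_n\leq n$, \eqref{eq:glob} bounds this function by $O_p(1)e^{-\norm t^2/(2L)}$ on $\{\norm t\leq\sqrt{\beta_n}\}$. Its integral over the complement is $O_p(\beta_n^{d/2}e^{-\beta_n/(2L)})=o_p(1)$. Put $t_n=\sqrt{\beta_n}(\hth_n-\theta)=O_p(1)$. Uniformly on compact sets,
$$\beta_nI_n(\theta+t/\sqrt{\beta_n})=t^\top Ht_n-\tfrac12t^\top Ht+o_p(1).$$
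If $\epsilon_n\to\epsilon>0$, this follows from \eqref{eq:lan}. If $\epsilon_n\to0$, it holds because $t_n\conp0$ and, by Lemma \ref{lem:del}, $\beta_nU(K/\sqrt{\beta_n})\conp0$. Hence the conditional law of $\sqrt{\beta_n}(T_{\exp}-\hth_n)$ converges to $N(0,H^{-1})$ in total variation, in probability. This limit does not depend on the data, so both claims follow from $\sqrt n(\hth_n-\theta)\cond N(0,V)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lp}]
Suppose that $X_i$ is replaced. Setting $w_A=0$ for all $A\ni i$ turns a feasible solution for either dataset into one for the other, and loses at most $\tau\rho(x,y)$. So $\phi_0(x)$ and $\phi(x)$ have global sensitivity at most $2\tau$, which gives privacy.

For accuracy, let $\lambda$ be large and let $\theta^\circ\in\mathcal G$ be within $\sqrt d/n$ of $\theta$. By Lemma \ref{lem:geo}, $|I(\theta^\circ)|\leq C/n$. Put $\bar N(y)=N(\theta^\circ,y)-N(y,\theta^\circ)$. Without the caps, $\bar N(y)$ would equal $I_n(y)-I_n(\theta^\circ)$. If $\norm{y-\theta}>1$, the caps are inactive, since $\tau\rho(\theta^\circ,y)\geq(d+1)/n$. By \eqref{eq:crude}, with probability at least $1-C/\sqrt n$ we have $\bar N(y)\leq-1/(2L)$ for all such $y$.

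If $\norm{y-\theta}\leq1$, let $r$ be the smallest power of two with $r\geq\max\{\norm{y-\theta},r_n\}$. Then $\rho(\theta^\circ,y)\geq r/4$, and every simplex in either linear program has $\kappa_{\theta,r}=1$. Start from the full weights and, for each $i$ in turn, lower the weights of the sets containing $i$ until its cap is met. With $K_i$ as in the proof of Lemma \ref{lem:del}, step $i$ loses at most $((d+1)K_i/n-\tau r/4)_+$. The total loss is thus at most $Q(r,b)$, with $b=\lambda/(8d+8)$. Hence
$$|\bar N(y)-I(y)|\leq e(r):=2U(r)+Q(r,b)+C/n,\qquad\E e(r)\leq Crr_n.$$
Let $K\geq2$. By Markov's inequality, with probability at least $1-C(\log K)/K$ we have $e(r)\leq r\max\{r,Kr_n\}/(8L)$ for all dyadic $r\in[r_n,1]$.

On these two events, $\bar N(y)\leq Kr_n\rho(\theta^\circ,y)$ if $\norm{y-\theta}<Kr_n$, and $\bar N(y)\leq-\min\{\norm{y-\theta}^2,1\}/(2L)$ otherwise. It follows that $\phi_0(\theta^\circ)\leq Kr_n$. It also follows that $\phi_0(y)\geq c\min\{\norm{y-\theta},\lambda^{-1/2}\}$ whenever $\norm{y-\theta}\geq Kr_n$, where $c=1/(4L)$. Since $\phi_0\geq0$, every $x\in\mathcal G$ satisfies
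$$c\min\{\norm{x-\theta},\lambda^{-1/2}\}-Kr_n\leq\phi(x)\leq Kr_n+\norm{x-\theta^\circ}.$$

Put $\beta=\epsilon/(4\tau)=\lambda^{d-1}/4\leq n$. The grid points within $1/\beta$ of $\theta^\circ$ contribute at least $C^{-1}(n/\beta)^de^{-\beta Kr_n}$ to the normalizing constant. Summing over the grid, we find that the conditional probability of $\norm{\tT_{\mathrm{LP}}-\theta}>K'r_n$ is at most
$$Ce^{2\beta Kr_n}\Big(e^{-c\beta K'r_n/2}+(\beta\sqrt\lambda)^de^{-c\beta/\sqrt\lambda}\Big).$$
Here $\beta r_n\geq1/4$ and $\beta/\sqrt\lambda\geq\sqrt\lambda/4$, and $r_n\sqrt\lambda\to0$ as $\lambda\to\infty$. We choose first $K$, then $K'$, and then the lower bound on $\lambda$ large enough that the total failure probability is at most $\gamma$.
\end{proof}

\end{document}
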